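\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\theenumi}{\alph{enumi}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{\bf Worst-Case Probabilistic Reachable Sets of Lightly Damped
Saturated Systems Without Input Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{We determine how far the open-loop error bound for a saturated stochastic tube controller can be improved when the nominal input may reach the actuator limits. We consider nonresonant oscillatory plants in which each input acts on every mode, with collocated feedback, deterministic nominal inputs and a fixed noise law. The damping tends to zero, and then the ratio of gain to damping tends to infinity. In this limit we compute the worst-case mean-square error exactly. It lies between one third and two thirds of the bound, and a square wave attains it. If the modes are equally damped and equally excited, the smallest convex probabilistic ultimate bound valid for all nominal inputs is a ball, whose radius is given by a chi-square law with $(n+2)/3$ degrees of freedom, $n$ being the state dimension.}
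\end{abstract}

\section{Introduction}
Tube-based stochastic model predictive control plans a nominal input $v_k$ and corrects the error $e_k$ with a fixed gain $K$. A probabilistic reachable set (PRS) for the error is computed offline and used to tighten the state constraints \cite{hewing}. When the actuators saturate, the plan and the correction compete for the same input range. The error then depends on the plan, and the PRS must be valid for every plan that may be chosen.

Karam, Tacchi-B\'enard and Fiacchini \cite{karam1} obtain such sets from the bound
\begin{equation}\label{eq:base}
\E\big[e_k^\top Pe_k\big]\le \Tr(PW)/(1-\lambda),
\end{equation}
where $W$ is the noise covariance and $\lambda$ is a contraction rate common to all saturation patterns. Like the bound of \cite{kohler}, it uses an open-loop rate. They propose a refinement based on the region where the input does not saturate, and illustrate it for $v_k=0$. Their standing assumption, however, is only $\|v_k\|_\infty\le1$, with saturation level one. When an entry of $v_k$ reaches this level, the ellipsoid inscribed in that region shrinks to a point and only \eqref{eq:base} remains. The same occurs in the control scheme of \cite{karam2}. The sum-of-squares certificates of \cite{karam3} model the saturation exactly, but impose a drift inequality at every pair $(e,v)$. With no input margin they must therefore also cover the plant without feedback (Remark~\ref{rem:pointwise}). These works leave open how much the feedback achieves against a plan that uses the whole input range.

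We answer this question for the lightly damped plants and collocated gains of Assumption~\ref{ass:plant}, for which $P=I$ and $\lambda=1-\delta$. The gain has size $\gamma\delta$, the noise law is fixed, and we let $\delta\to0$ and then $\gamma\to\infty$. For $v_k=0$, bound \eqref{eq:base} is too large by a factor of order $\gamma$. For the worst deterministic plan, we show that it is too large by an explicit factor between $3/2$ and $3$. The input margin that separates these two behaviors has order $\sqrt\delta$ (Theorem~\ref{th:mean}). A square wave is a worst plan, and under it the feedback gathers the noise of all modes onto one rotating ray (Theorem~\ref{th:law}). For equally damped and equally excited modes, we also identify the smallest convex ultimate bound (Theorem~\ref{th:pub}).

It is known that strong confinement of a diffusion can induce a drift along the confining set \cite{katzenberger,freidlin}. The closest result we know is due to Larsson \cite{larsson}, where Bessel processes of noninteger dimension arise from a fixed real-analytic potential. The same mechanism operates under our square wave. Our main task is to prove that no other plan does worse, although a general plan yields neither a fixed potential nor a fixed confining set. For this we combine a two-point inequality for the saturation with two classical tools, antithetic coupling \cite{hammersley} and the test functions of Yamada and Watanabe \cite{yw}.

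\subsection{Notation}
The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We write $\hat y=y/|y|$, $s_+=\max(s,0)$ and $\mathscr E(P,r)=\{e: e^\top Pe\le r\}$. The state dimension is $n=2p$. The $j$th pair of coordinates of $y$ is $y^j\in\R^2$. The $j$th pair of rows of $B$ is $B^j$, and its $i$th column is $B_{(i)}$. For $\phi\in\mathbb T^p=(\R/2\pi\mathbb Z)^p$, the matrix $O(\phi)$ rotates the $j$th pair by $\phi_j$. For real $\nu>0$, $\chi^2_\nu$ is the gamma law with shape $\nu/2$ and scale $2$. Positive constants $c,C$ may change from line to line.

\section{Preliminaries}

\subsection{Definitions}
\begin{definition}[PRS and PUB, \cite{hewing,kofman}]
Let $\varepsilon\in(0,1)$. Sets $\mathcal R_k$ are PRS of violation level $\varepsilon$ if $e_0=0$ implies $\Pr\{e_k\in\mathcal R_k\}\ge1-\varepsilon$ for all $k$. A set $\mathcal R$ is a probabilistic ultimate bound (PUB) of level $\varepsilon$ if, for every $e_0$, $\Pr\{e_k\in\mathcal R\}\ge1-\varepsilon$ for all sufficiently large $k$.
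\end{definition}

\begin{definition}[Iterated Limit]
We write $\Lim X(\delta,\gamma)=x$ if $\lim_{\gamma\to\infty}\limsup_{\delta\to0}|X(\delta,\gamma)-x|=0$.
\end{definition}

\subsection{Problem Statement}
Let $\varphi$ project each of the $m$ inputs onto $[-1,1]$. The state $x_{k+1}=Ax_k+B\varphi(v_k+Ke_k)+w_k$ and the nominal state $z_{k+1}=Az_k+Bv_k$ differ by the error $e_k=x_k-z_k$, which satisfies
\begin{equation}\label{eq:error}
e_{k+1}=Ae_k+B\big(\varphi(Ke_k+v_k)-v_k\big)+w_k .
\end{equation}
Unless stated otherwise, $e_0=0$. For a margin $\mu\in[0,1]$, let $\mathcal V_\mu$ be the set of deterministic sequences with $\|v_k\|_\infty\le1-\mu$ for all $k$. The input constraint of \cite{karam1} corresponds to $\mu=0$.

\begin{assumption}\label{ass:noise}
The $w_k$ are i.i.d.\ with zero mean and covariance $W\succ0$. Their law does not depend on $\delta$ or $\gamma$.
\end{assumption}

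\begin{assumption}\label{ass:plant}
We have $A=O(I-\delta\Lambda)^{1/2}$ and $K=-\gamma\delta B^\top A$, with $\delta,\gamma>0$ and fixed matrices $O,\Lambda,B$ such that
\begin{enumerate}
\item $O=O(\alpha)$, where $\alpha_1,\dots,\alpha_p,\pi$ are linearly independent over $\mathbb Q$;
\item $\Lambda=\diag(d_1I_2,\dots,d_pI_2)$ with $\min_jd_j=1$;
\item $B^j_{(i)}\ne0$ for every input $i$ and every mode $j$.
\end{enumerate}
\end{assumption}

Both assumptions hold throughout, and any $m\ge1$ is allowed. The gain has the collocated form used for saturated neutrally stable systems in \cite{bao}. Let $\tau=\Tr W$, let $\tau_j$ be the trace of the $j$th diagonal block of $W$, and let $\bar W=\diag(\tau_jI_2/2)$. For a unit vector $\theta$, set
\[
\omega(\theta)=\theta^\top\bar W\theta,\qquad d(\theta)=\theta^\top\Lambda\theta,\qquad a(\theta)=\big(\tau+2\omega(\theta)\big)/3 .
\]

We take $\delta$ small enough that $\delta\Lambda\prec I$ and $\gamma\delta\|B\|^2\le2$. For every diagonal $\Theta$ with $0\preceq\Theta\preceq I$, the matrix $A+B\Theta K=(I-\gamma\delta B\Theta B^\top)A$ then has norm at most $\sqrt{1-\delta}$. The vertex inequalities of \cite{karam1} thus hold with $P=I$ and $\lambda=1-\delta$, and \eqref{eq:base} reads
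\begin{equation}\label{eq:base2}
\delta\,\E|e_k|^2\le\tau .
\end{equation}
The difference between two solutions with the same input and noise is multiplied by such a matrix at each step. We will use the following consequence:
\begin{equation}\label{eq:forget}
\text{resetting } e_{k-\lceil T/\delta\rceil} \text{ to zero changes } \sqrt\delta\,e_k \text{ by at most } \sqrt\tau\exp(-T/2) \text{ in } L^2 .
\end{equation}

\begin{remark}\label{rem:pointwise}
If $v_k$ may depend on the current error, the choice $v_k=\sign(Ke_k)$ reduces \eqref{eq:error} to $e_{k+1}=Ae_k+w_k$. For $\Lambda=I$ this attains \eqref{eq:base2} as $k\to\infty$. In that case no drift inequality imposed at all $(e,v)$ with $\|v\|_\infty\le1$ can improve \eqref{eq:base2}. We will use the fact that a deterministic plan is shared by all realizations of the noise.
\end{remark}

\section{Worst-Case Probabilistic Reachable Sets}
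We first bound the action of the saturation on two errors at once. We then average the dynamics, prove an upper bound for all plans, and construct plans that attain it.

\subsection{Two-Point Bounds of Saturated Functions}
A nominal input can block corrections of one sign, but not of both. For $s\in\R$ and $u\ge0$, define
\[
H_0(s,u)=(u-|s|)_+^2,\qquad G_0(s,u)=(u-|s|)_+\,(3|s|-u).
\]

\begin{lemma}\label{lem:scalar}
Let $\psi$ be the projection onto a closed interval containing $[0,\ell]$ or $[-\ell,0]$. Let $s_1=s+u$ and $s_2=s-u$ lie in $[-\ell,\ell]$, and put $\Sigma=s_1\psi(s_1)+s_2\psi(s_2)$. Then
\[
\Sigma\ge H_0(s,u),\qquad (s_1-s_2)\big(\psi(s_1)-\psi(s_2)\big)\le3\Sigma+G_0(s,u).
\]
\end{lemma}

\begin{proof}
The second claim is $\Xi\le G_0$, where $\Xi=-\psi(s_1)(2s_1+s_2)-\psi(s_2)(2s_2+s_1)$. If $s_1s_2\ge0$, then $H_0=G_0=0$ and $\Xi\le0\le\Sigma$.

Otherwise the two points have moduli $r_1=u-|s|$ and $r_2=u+|s|$. Let $q_1\le r_1$ and $q_2\le r_2$ be the moduli of their images. At least one point is fixed by $\psi$, so $\Sigma\ge r_1^2=H_0$. Moreover,
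\[
\Xi-G_0=(r_1-q_1)(2r_1-r_2)-q_2(2r_2-r_1).
\]
This is nonpositive if $q_1=r_1$. If $q_2=r_2$, it is at most $r_1^2-r_2^2\le0$.
\end{proof}

We now average over the phases of the modes. On $\{1,\dots,m\}\times\mathbb T^p$, let $b=O(\phi)B_{(i)}$ and $s_y=b^\top y$. Let $\langle\cdot\rangle$ denote the sum over $i$ of the mean over $\phi$, and define
\[
H(y,x)=\langle H_0(s_y,|s_x|)\rangle,\qquad G(y,x)=\langle G_0(s_y,|s_x|)\rangle .
\]
On each torus, a shift of the angles gives $s_y=\sum_j\rho_j\cos\phi_j$ with $\rho_j=|B_{(i)}^j|\,|y^j|$. A zero of $s_y$ is \emph{regular} if the gradient $\nabla s_y$ in $\phi$ does not vanish there. For $y\ne0$, let
\[
I(y,x)=(2\pi)^{-p}\int \frac{|s_x|^3}{|\nabla s_y|}\in[0,\infty],
\]
where the integral is taken over the regular zeros of $s_y$, with respect to surface measure.

\begin{lemma}\label{lem:torus}
Let $x_\perp$ be the component of $x$ orthogonal to $y$.
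\begin{enumerate}
\item If $y,y'\ne0$ and $\hat y\ne\hat y'$, then $s_ys_{y'}<0$ on a set of positive measure.
\item For each $R>1$ there is $c_R>0$ such that $\frac23I(y,x)\ge c_R|x_\perp|^3$ whenever $1/R\le|y|\le R$. Uniformly in these $y$, as $x\to0$,
\begin{equation}\label{eq:HG}
H(y,x)\ge c_R|x_\perp|^3-o(|x|^3),\qquad G(y,x)\le o(1)\big(H(y,x)+|x|^3\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that if $s_x$ vanishes at all regular zeros of $s_y$, then $x\in\R y$. On one torus, write $s_x=\sum_j(\rho'_j\cos\phi_j+\rho''_j\sin\phi_j)$. The points with all $\phi_j=\pm\pi/2$ are regular zeros, which forces $\rho''=0$. So are the points at which $(\cos\phi_j)_j$ is orthogonal to $\rho$ and has norm less than one, which forces $\rho'\in\R\rho$. The map $x\mapsto s_x$ is injective by Assumption~\ref{ass:plant}c, so $x\in\R y$.

If $s_ys_{y'}\ge0$ everywhere, then $s_{y'}$ vanishes wherever $s_y$ changes sign. Thus $y'$ is a multiple of $y$, necessarily a positive one. This proves (a). The function $I$ is lower semicontinuous, since it is the supremum of the continuous functions obtained by smoothly cutting off small values of $|\nabla s_y|$. Also $I(y,x)=I(y,x_\perp)>0$ when $x_\perp\ne0$. Compactness and homogeneity in $x$ give $c_R$.

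It suffices to prove \eqref{eq:HG} along sequences $y\to y_*\ne0$ and $x=\eta\xi$, where $\eta\downarrow0$, $|\xi|=1$ and $\xi\to\xi_*$. Near a regular zero of $s_{y_*}$, we may use $s_y$ as a coordinate. Since $\int H_0(s,u)\,\dd s=2u^3/3$, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\liminf\eta^{-3}H(y,x)\ge\tfrac23I(y_*,\xi_*).
\end{equation}
This proves the first inequality.

For the second, work on one torus and write $s=s_y$, $u=|s_x|$ and $\Omega=\{|s|\le u\}$. Both $u$ and its Lipschitz constant are $O(\eta)$. Call mode $j$ active if $y_*^j\ne0$. Let $l$ be the number of active modes and $\nabla'$ the gradient in their angles. Set
\[
X=\frac{\nabla's}{|\nabla's|^2+\eta},\qquad q=\frac{\eta}{|\nabla's|^2+\eta},\qquad \Phi=sH_0(s,u).
\]
Then $X^\top\nabla's=1-q$, $|X|\le\eta^{-1/2}$ and $|\operatorname{div}X|\le Cq/\eta$. Since $\partial_s\Phi=-G_0$ and $\operatorname{div}(\Phi X)$ has zero mean,
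\begin{equation}\label{eq:parts}
\langle G_0\rangle=\big\langle qG_0+\partial_u\Phi\,X^\top\nabla'u+\Phi\operatorname{div}X\big\rangle\le C\big\langle u^2(q+\sqrt\eta)\one_\Omega\big\rangle .
\end{equation}

If $l=1$, then $|\nabla's|$ is bounded below on $\Omega$, the measure of $\Omega$ is $O(\eta)$, and the right side of \eqref{eq:parts} is $o(\eta^3)$.

Let $l\ge2$. On $\Omega\cap\{r\le|\nabla's|<2r\}$, each active angle lies in a set of measure $O(r)$. One of them has $|\partial_js|\ge r/\sqrt l$, and given the other angles it lies in a set of measure $O(\eta/r)$. This region therefore has measure $O(\eta r^{l-2})$. The region $|\nabla's|<\sqrt\eta$ has measure $O(\eta^{l/2})$. Summing over dyadic $r\ge\sqrt\eta$ gives
\[
\langle\one_\Omega\rangle=O\big(\eta\log(1/\eta)\big),\qquad
\langle q\one_\Omega\rangle=\begin{cases}O(\eta)&l=2,\\O(\eta^{3/2})&l\ge3.\end{cases}
\]
The right side of \eqref{eq:parts} is thus $o(\eta^3)$ for $l\ge3$ and $O(\eta^3)$ for $l=2$.

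For $l=2$, let $\mathcal Z$ be the set of nonregular zeros of $s_{y_*}$. Outside any fixed neighborhood of $\mathcal Z$, we have $q=O(\eta)$ on $\Omega$. If $\mathcal Z$ is empty or $s_{\xi_*}$ vanishes on it, the right side of \eqref{eq:parts} is again $o(\eta^3)$. In the remaining case, after relabeling, $s_{y_*}=\rho_1(\cos\phi_1+\cos\phi_2)$. Its zero set contains the sheet $\phi_2=\phi_1+\pi$, which contains $\mathcal Z$. On this sheet $|\nabla s_{y_*}|=\sqrt2\rho_1|\sin\phi_1|$. As $s_{\xi_*}$ is nonzero at some point of $\mathcal Z$, we get $I(y_*,\xi_*)=\infty$. Then $\eta^3=o(H)$ by \eqref{eq:fatou}, which completes the proof.
\end{proof}

\subsection{Averaged Error Dynamics}
Let $\tilde e_k=\sqrt\delta\,O^{-k}e_k$, $A_0=(I-\delta\Lambda)^{1/2}$ and $b_{ik}=O^{-k-1}B_{(i)}$. System \eqref{eq:error} becomes
\begin{equation}\label{eq:rot}
\tilde e_{k+1}=A_0\tilde e_k-\gamma\delta\,\tilde F_k(A_0\tilde e_k)+\sqrt\delta\,O^{-k-1}w_k,\qquad
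\tilde F_k(y)=\sum_ib_{ik}\,\psi_{ik}(b_{ik}^\top y).
\end{equation}
Here $\psi_{ik}$ is the projection onto $[(v_{k,i}-1)\ell,(v_{k,i}+1)\ell]$, with $\ell=1/(\gamma\sqrt\delta)$. The next definition lists the properties that survive as $\delta\to0$.

\begin{definition}[Admissible Field]
A deterministic measurable map $(t,y)\mapsto F_t(y)$, with $D_t(y)=y^\top F_t(y)$, is admissible if each $F_t$ is monotone and $\|B\|^2$-Lipschitz and, for all $t\ge0$ and $y,x\in\R^n$,
\begin{align}
|F_t(y)|^2&\le\|B\|^2D_t(y),\label{eq:A1}\\
D_t(y+x)+D_t(y-x)&\ge H(y,x),\label{eq:A2}\\
2x^\top\big(F_t(y+x)-F_t(y-x)\big)&\le3\big(D_t(y+x)+D_t(y-x)\big)+G(y,x).\label{eq:A3}
\end{align}
\end{definition}

Let $\beta$ be a Brownian motion with covariance $\bar W$ per unit time, and consider
\begin{equation}\label{eq:sde}
\dd Y_t=-\tfrac12\Lambda Y_t\,\dd t-\gamma F_t(Y_t)\,\dd t+\dd\beta_t,\qquad Y_0=0 .
\end{equation}
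For a unit vector $\theta$, define a bang-bang plan and a field by
\begin{equation}\label{eq:wave}
v^\theta_k=-\sign\big(B^\top O^{k+1}\theta\big),\qquad F^\theta(y)=\big\langle b\,s_y\one\{s_ys_\theta<0\}\big\rangle .
\end{equation}
If $\theta$ lies in a single mode, each entry of $v^\theta$ is a square wave at the frequency of that mode.

\begin{lemma}\label{lem:avg}
Fix $\gamma$. Along a sequence $\delta\to0$, take plans $v\in\mathcal V_0$ and times $k\ge k_0$, all depending on $\delta$, with $(k-k_0)\delta\to t$. Start \eqref{eq:rot} from $\tilde e_{k_0}=0$. Along a subsequence, $\tilde e_k$ converges in law and in second moment to the solution $Y_t$ of \eqref{eq:sde} for some admissible $F$. Moreover,
\begin{enumerate}
\item if $v=(1-\mu)v^\theta$ and $\mu/\sqrt\delta\to0$, then $F_t=F^\theta$;
\item if $v\in\mathcal V_\mu$ and $\mu/\sqrt\delta\to\infty$, then $F_t(y)=\diag(\|B^j\|_F^2I_2/2)\,y$.
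\end{enumerate}
\end{lemma}

\begin{proof}
The fields $F^\delta_s=\tilde F_{k_0+\lfloor s/\delta\rfloor}$ are monotone and $\|B\|^2$-Lipschitz, and they vanish at zero. They satisfy \eqref{eq:A1} because $\psi_{ik}(s)^2\le s\psi_{ik}(s)$. A diagonal argument over rational $y$ gives a subsequence along which $s\mapsto F^\delta_s(y)$ converges weak-$*$ in $L^\infty$ for every $y$. The limit $F$ inherits these closed convex conditions, and $\int_0^sF^\delta_u(y)\,\dd u\to\int_0^sF_u(y)\,\dd u$ locally uniformly in $(s,y)$.

By Assumption~\ref{ass:plant}a and Weyl's theorem, averages of a Riemann integrable function along the sequence $-k\alpha\in\mathbb T^p$ converge to its mean, uniformly in the starting index. Since $\ell\to\infty$, Lemma~\ref{lem:scalar} applies to the points $b_{ik}^\top(y\pm x)$ for fixed $y,x$ and small $\delta$. Summing over $i$ and passing to the limit gives \eqref{eq:A2} and \eqref{eq:A3}. They hold for almost every time at rational $y,x$, hence at all $y,x$ by continuity. After a change on a null set of times, $F$ is admissible. In case (a), one endpoint of each projection interval tends to zero and the other diverges, unless $b_{ik}^\top\theta=0$. In case (b), both diverge. Weyl's theorem identifies $F$ as $F^\theta$ and $\langle bb^\top\rangle y$, respectively.

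The same theorem shows that the averages of $O^{-k}WO^k$ converge to $\bar W$. Lindeberg's condition holds because $|O^{-k-1}w_k|=|w_k|$. The partial sums $\beta^\delta$ of the noise in \eqref{eq:rot} therefore converge in law to $\beta$. Use Skorokhod's representation to make this convergence almost sure and locally uniform. On bounded intervals of rescaled time, Gronwall's inequality gives $\max|\tilde e|\le C\max|\beta^\delta|$, and the interpolated paths $\tilde e-\beta^\delta$ are equicontinuous. Every limit solves the integral form of \eqref{eq:sde}, whose solution is unique. Finally, $\max|\beta^\delta|^2$ is uniformly integrable. To see this, split $w_k$ into a centered bounded part and a centered part of small variance, and apply Doob's inequality in $L^4$ and $L^2$, respectively. The second moments therefore converge.
\end{proof}

Let $Q_t=2\gamma\int_0^tD_s(Y_s)\,\dd s$ be the energy removed by the feedback. It\^o's formula gives
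\begin{equation}\label{eq:energy}
\dd|Y_t|^2=(\tau-Y_t^\top\Lambda Y_t)\,\dd t-\dd Q_t+2Y_t^\top\dd\beta_t ,
\end{equation}
so that $\E Q_t\le\tau t$ and $\E|Y_t|^4\le3\tau^2t^2$. Given a deterministic measurable path of unit vectors $\theta_t$, we will compare $|Y_t|^2$ with the square-root diffusion
\begin{equation}\label{eq:cir}
\dd Z_t=\big(a(\theta_t)-d(\theta_t)Z_t\big)\dd t+2\sqrt{Z_t}\,\theta_t^\top\dd\beta_t,\qquad Z_0=0 .
\end{equation}
This equation has a unique nonnegative strong solution \cite{yw,sv}, with moments bounded on bounded intervals. If $a,d,\omega$ are constant along the path, then \cite{cir}
\begin{equation}\label{eq:cirlaw}
Z_t\sim(\omega/d)\big(1-\exp(-td)\big)\,\chi^2_{a/\omega}.
\end{equation}

\subsection{Upper Bound for Arbitrary Nominal Inputs}
In this subsection and the next, a horizon $T$ is fixed and $\gamma\to\infty$. All estimates are uniform over admissible fields, which may depend on $\gamma$. We first show that the error stays close to a deterministic ray.

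\begin{lemma}\label{lem:align}
For each admissible field there is a deterministic measurable path of unit vectors $\theta_t$ such that $N_t=Y_t-|Y_t|\theta_t$ satisfies
\begin{equation}\label{eq:align}
\E\int_0^T|N_t|^2\,\dd t\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Choose a minimizer $y_t^*$ of $D_t$ on the shell $1/R\le|y|\le R$, measurably in $t$, and let $\theta_t=\hat y_t^*$. Suppose that $y$ is in the shell and $|\hat y-\theta_t|\ge R^{-2}$. By \eqref{eq:A2}, Lemma~\ref{lem:torus}a and compactness,
\[
2D_t(y)\ge H\big(\tfrac{y+y_t^*}2,\tfrac{y-y_t^*}2\big)\ge c'_R>0 .
\]
As $\E Q_T\le\tau T$, the expected time spent at such points is at most $\tau T/(\gamma c'_R)$. At all other points, $|N_t|^2\le4(1+|Y_t|^4)/R^2$. The left side of \eqref{eq:align} is thus at most $4R^2\tau T/(\gamma c'_R)+C/R^2$. Let $R\to\infty$ slowly enough with $\gamma$.
\end{proof}

The key estimate is that the feedback removes at least two thirds of the noise power injected across the ray. Define
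\[
g(\theta)=\tau-a(\theta)=\tfrac23\big(\tau-\omega(\theta)\big).
\]

\begin{lemma}\label{lem:block}
For every $R>1$ and $\kappa>0$ there is $M>0$ with the following property. Let $h=M\gamma^{-2/3}$, and start \eqref{eq:sde} from any $y$ with $1/R\le|y|\le R$. For all sufficiently large $\gamma$, uniformly in $y$ and $F$,
\[
L:=\E\min\big(Q_h,\gamma^{-1/2}\big)\ge\big(g(\hat y)-\kappa\big)h .
\]
\end{lemma}

\begin{proof}
Put $\eta=\gamma^{-1/3}$, so that $h=M\eta^2$. We will choose $M$ below, and implied constants may depend on $M$ and $R$. We may assume $L\le\tau h$.

Let $Y'$ solve \eqref{eq:sde} from $y$ with noise $-\beta$, and let $Q'$ be the energy removed from it. Since $F$ is deterministic, $Q'$ has the same law as $Q$. Let $S$ be the minimum of $h$, the first time that $Q$ or $Q'$ reaches $\eta^{3/2}$, and the first time that $|\beta|$ reaches $\eta^{1/4}$. Then $\E Q_S\le L$ and $\E Q'_S\le L$. The inequalities of Markov and Doob give
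\[
\Pr\{S<h\}\le2L\eta^{-3/2}+\tau h\eta^{-1/2}\to0 .
\]
For $t\le S$, inequality \eqref{eq:A1} gives $|\gamma\int_0^tF_s(Y_s)\dd s|^2\le C\gamma hQ_t=O(\eta^{1/2})$, and likewise for $Y'$. Both processes thus stay within $O(\eta^{1/4})$ of $y$ until time $S$. Hence \eqref{eq:HG} applies, with $c=c_{2R}$, to
\[
\bar Y=(Y+Y')/2,\qquad X=(Y-Y')/2 .
\]

\emph{Energy balance.} We have
\[
\dd|X|^2=\big[\tau-X^\top\Lambda X-\gamma X^\top\big(F_t(Y)-F_t(Y')\big)\big]\dd t+2X^\top\dd\beta .
\]
Monotonicity gives $\E|X_{t\wedge S}|^4\le3\tau^2h^2$. From this and \eqref{eq:A2},
\begin{equation}\label{eq:budget}
\gamma\,\E\int_0^S|X|^3\dd t=O(h),\qquad\gamma\,\E\int_0^SH(\bar Y,X)\,\dd t\le L\le\tau h .
\end{equation}
By \eqref{eq:HG}, it follows that $\gamma\,\E\int_0^SG(\bar Y,X)_+\dd t=o(h)$. Inequality \eqref{eq:A3} now yields, for every $t\le h$,
\begin{equation}\label{eq:balance}
\tfrac32L\ge\tfrac34\E[Q_S+Q'_S]\ge\tau t-\E|X_{t\wedge S}|^2-o(h).
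\end{equation}

\emph{Component along $y$.} Subtract the identities \eqref{eq:energy} for $Y$ and $Y'$. For $t\le S$, this gives $\bar Y_t^\top X_t=\int_0^t\bar Y^\top\dd\beta+O(\eta^{3/2})$. Since $\bar Y=y+O(\eta^{1/4})$, the difference $y^\top(X_{t\wedge S}-\beta_{t\wedge S})$ is $o(\eta)$ in $L^2$. Therefore
\begin{equation}\label{eq:long}
\E(\hat y^\top X_{t\wedge S})^2\le\omega(\hat y)h+o(h).
\end{equation}

\emph{Component across $y$.} Let $X^\perp$ be the component of $X$ orthogonal to $y$. Until time $S$, it differs by $o(|X|)$ from the component orthogonal to $\bar Y$. For large $\gamma$, \eqref{eq:HG} and \eqref{eq:budget} give
\[
\E\int_0^S|X^\perp|^3\dd t\le2\tau h\eta^3/c .
\]
Given $\kappa'\in(0,1)$, there is thus a deterministic $t\in[(1-\kappa')h,h)$ with $\E[|X^\perp_t|^3\one\{t<S\}]\le2\tau\eta^3/(c\kappa')$. By the fourth moment bound, the event $\{S\le t\}$ contributes $o(h)$ to $\E|X_{t\wedge S}|^2$. Choosing $M=(2\tau/(c\kappa'))^{2/3}/\kappa'$, we obtain
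\begin{equation}\label{eq:trans}
\E|X^\perp_{t\wedge S}|^2\le\kappa'h+o(h).
\end{equation}
Insert \eqref{eq:long} and \eqref{eq:trans} into \eqref{eq:balance}. Then $\frac32L\ge\big(\tau-\omega(\hat y)-(\tau+1)\kappa'-o(1)\big)h$, and the claim follows for small $\kappa'$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $F$ be admissible, let $\theta_t$ satisfy \eqref{eq:align}, and let $Z$ solve \eqref{eq:cir}. Then
\[
\sup_{t\le T}\E\big(|Y_t|^2-Z_t\big)_+\to0 .
\]
\end{proposition}

\begin{proof}
Fix $\kappa>0$. As in \cite{yw}, choose a convex $C^2$ function $\Psi$ that vanishes on $(-\infty,u_0]$ for some $u_0>0$ and satisfies
\[
0\le\Psi'\le1,\qquad\Psi(u)\ge u-\kappa,\qquad u\Psi''(u)\le\kappa .
\]
Such a function exists because $1/u$ is not integrable at zero. By \eqref{eq:energy} and \eqref{eq:cir}, the difference $\Delta=|Y|^2-Z$ satisfies
\[
\dd\Delta=\big[g(\theta_t)-d(\theta_t)\Delta+O(|Y||N|)\big]\dd t-\dd Q+2\big(Y-\sqrt Z\theta_t\big)^\top\dd\beta .
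\]
We have $\Delta\Psi'(\Delta)\ge0$ and $|Y-\sqrt Z\theta_t|^2\le2|N|^2+2|\Delta|$. It\^o's formula and \eqref{eq:align} give
\begin{equation}\label{eq:yw}
\E\Psi(\Delta_t)\le\E\int_0^t\Psi'(\Delta_s)\big(g(\theta_s)\,\dd s-\dd Q_s\big)+4\tau T\kappa+o(1).
\end{equation}

Take $R>\max(1,u_0^{-1/2})$ so large that $\Pr\{|Y_s|>R\}\le\kappa$ for $s\le T$, and take $h$ from Lemma~\ref{lem:block}. Put $L_s=\min(Q_{s+h}-Q_s,\gamma^{-1/2})$. Let $\Gamma_s$ be the oscillation of $\Delta+Q$ on $[s,s+h]$. The coefficients of this It\^o process are bounded in $L^2$, so $\E\Gamma_s\le C\sqrt h$. Integrating only until $Q$ has increased by $L_s$, we get
\[
\int_s^{s+h}\Psi'(\Delta_u)\,\dd Q_u\ge\Psi'(\Delta_s)L_s-\|\Psi''\|_\infty\gamma^{-1/2}\big(\gamma^{-1/2}+\Gamma_s\big).
\]
The last term has expectation $O(\gamma^{-5/6})=o(h)$.

If $\Psi'(\Delta_s)\ne0$, then $|Y_s|^2>u_0$, so $|Y_s|\ge1/R$ and $|g(\hat Y_s)-g(\theta_s)|\le CR|N_s|$. The Markov property and Lemma~\ref{lem:block}, applied to the time-shifted field, give
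\[
h^{-1}\E[\Psi'(\Delta_s)L_s]\ge\E[\Psi'(\Delta_s)g(\theta_s)]-(1+\tau)\kappa-CR\,\E|N_s| .
\]
Integrate over $s\in[0,t-h]$ and use $\int_0^t\Psi'\dd Q\ge h^{-1}\int_0^{t-h}\int_s^{s+h}\Psi'\dd Q\,\dd s$. The first term on the right of \eqref{eq:yw} is then at most $(1+\tau)T\kappa+o(1)$. For $t<h$ this bound is immediate. Since $\Delta_+\le\Psi(\Delta)+\kappa$ and $\kappa$ is arbitrary, the claim follows.
\end{proof}

\subsection{Construction of Worst-Case Nominal Inputs}
Call a unit vector $\theta$ \emph{regular} if all zeros of $s_\theta$ are regular. Equivalently, $\sum_j\pm|B^j_{(i)}|\,|\theta^j|\ne0$ for every $i$ and every choice of signs. Regular vectors are dense in the sphere and include all unit vectors in a single mode. For these vectors, the plan \eqref{eq:wave} attains the bound of Proposition~\ref{prop:upper}.

\begin{proposition}\label{prop:lower}
Let $\theta$ be regular, let $F_t=F^\theta$, and let $Z$ solve \eqref{eq:cir} with $\theta_t=\theta$. Then
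\[
\E\big|Y_T-\sqrt{Z_T}\,\theta\big|^2\to0 .
\]
\end{proposition}

\begin{proof}
Write $F=F^\theta$ and $\vartheta(y)=|\hat y-\theta|$, with $\vartheta(0)=2$. The field $F$ is positively homogeneous of degree one, and
\[
D(y)=\langle s_y^2\one\{s_ys_\theta<0\}\rangle,\qquad\nabla D=2F,\qquad\theta^\top F\le0 .
\]
Away from the origin, $D$ is $C^2$ with Hessian $2\langle bb^\top\one\{s_ys_\theta<0\}\rangle$.

\emph{Expansion near the ray.} Let $y=\theta+x$ be a unit vector with $|x|=\vartheta$ small. We have $s_ys_\theta<0$ exactly when $s_\theta$ lies between $0$ and $-s_x$. This region lies in a strip of width $O(\vartheta)$ around the zero set of $s_\theta$, where we may use $s_\theta$ as a coordinate. Across the strip, $s_x$ varies by $O(\vartheta^2)$ and the Jacobian varies by $O(\vartheta)$. From $\int_0^u(u-s)^2\dd s=u^3/3$ and $\int_0^us(u-s)\,\dd s=u^3/6$, we obtain
\begin{equation}\label{eq:cubic}
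D(y)=\tfrac13I(\theta,x)+O(\vartheta^4),\qquad\theta^\top F(y)=-\tfrac16I(\theta,x)+O(\vartheta^4).
\end{equation}
Define $V(y)=(|y|^2+2(\theta^\top y)^2)/3$. The cubic terms cancel in $\nabla V^\top F=\frac23(D+2(\theta^\top y)\theta^\top F)$. Using Lemma~\ref{lem:torus}b for small $\vartheta$, and Lemma~\ref{lem:torus}a with compactness otherwise, we have for all $y\ne0$
\[
D\ge c|y|^2\vartheta^3,\qquad\|\nabla^2D\|\le C\vartheta,\qquad|\nabla V^\top F|\le C|y|^2\vartheta^4 .
\]
Also $|F|\,|y|\vartheta\ge(y-|y|\theta)^\top F\ge D$. Hence $|F|\ge c|y|\vartheta^2$ and
\begin{equation}\label{eq:cancel}
|\nabla V^\top F|\le C|F|^2 .
\end{equation}

\emph{Alignment.} Fix $\kappa\in(0,1)$. Take a convex $C^2$ function $\zeta$ with $\zeta(0)=0$, $0\le\zeta'\le1$, and $\zeta''\ge1/(3\kappa)$ on $[-\kappa,\kappa]$. Since $\theta^\top F\le0$, It\^o's formula for $\zeta(\theta^\top Y)$ gives
\[
\frac{\omega(\theta)}{6\kappa}\int_0^T\Pr\{|Y_t|\le\kappa\}\,\dd t\le\E|Y_T|+C\,\E\int_0^T|Y_t|\,\dd t\le C .
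\]
Since $\E Q_T\le\tau T$, the expected time with $|Y|>\kappa$ and $\vartheta(Y)>\kappa$ is at most $C/(\gamma\kappa^5)$. As $\kappa$ is arbitrary, $\E\int_0^T\vartheta(Y_t)\dd t\to0$.

Next apply It\^o's formula to $D(Y)$. Its gradient is Lipschitz, so the origin is handled by mollification. We get
\[
\E D(Y_t)+2\gamma\,\E\int_0^t|F(Y_s)|^2\dd s\le C\,\E\int_0^t\big(\vartheta(Y_s)+|Y_s||F(Y_s)|\big)\dd s .
\]
The right side tends to zero, because $\E\int_0^T|F|^2\dd s\le C/\gamma$ by \eqref{eq:A1}. Moreover $|N|^2=|Y|^2\vartheta^2\le\kappa^2|Y|^2+CD/\kappa$ for every $\kappa>0$. Therefore
\begin{equation}\label{eq:small}
\gamma\,\E\int_0^T|F(Y_t)|^2\dd t\to0,\qquad\sup_{t\le T}\E|N_t|^2\to0 .
\end{equation}

\emph{Radial motion.} By It\^o's formula and \eqref{eq:cancel},
\[
\frac{\dd}{\dd t}\E V(Y_t)=a(\theta)-d(\theta)\E V(Y_t)+O\big(\E[|Y_t||N_t|]+\gamma\,\E|F(Y_t)|^2\big).
\]
The integral of the last term tends to zero by \eqref{eq:small}, so $\E V(Y_T)\to\E Z_T$. Since $V(y)\le|y|^2$, we have $\liminf\E[|Y_T|^2-Z_T]\ge0$. The field $F^\theta$ is admissible by Lemma~\ref{lem:avg}, so Proposition~\ref{prop:upper} applies with $\theta_t=\theta$. Together these facts give $\E\big||Y_T|^2-Z_T\big|\to0$. The claim now follows from \eqref{eq:small}.
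\end{proof}

\subsection{Optimal Bounds}
We return to system \eqref{eq:error}. Let $J_\mu=\sup_{v\in\mathcal V_\mu}\sup_k\E|e_k|^2$, where the margin $\mu$ may depend on $\delta$.

\begin{theorem}\label{th:mean}
Let Assumptions~\ref{ass:noise} and~\ref{ass:plant} hold.
\begin{enumerate}
\item If $\mu=0$, or more generally if $\mu/\sqrt\delta\to0$, then
\[
\Lim\ \delta J_\mu=J^*:=\max_j\frac{\tau+\tau_j}{3d_j},\qquad\text{and}\qquad\frac\tau3<J^*\le\frac{2\tau}3 .
\]
The limit is attained by the square wave $(1-\mu)v^\theta$, with $\theta$ in a maximizing mode.
\item If $\mu/\sqrt\delta\to\infty$, then for every $\gamma$,
\[
\lim_{\delta\to0}\delta J_\mu=\sum_j\frac{\tau_j}{d_j+\gamma\|B^j\|_F^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds on $J^*$ follow from $0<\tau_j\le\tau$ and $\min_jd_j=1$. For a unit vector $\theta$,
\[
a(\theta)=\sum_j|\theta^j|^2(\tau+\tau_j)/3\le J^*d(\theta).
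\]
Hence $\E Z_t\le J^*$ for every deterministic path $\theta_t$. Lemma~\ref{lem:align} and Proposition~\ref{prop:upper} give $\E|Y_t|^2\le J^*+o(1)$ as $\gamma\to\infty$, uniformly in $t\le T$ and in $F$. Apply Lemma~\ref{lem:avg} to plans and times that nearly attain $J_\mu$, with $k_0=(k-\lceil T/\delta\rceil)_+$. By \eqref{eq:forget},
\[
\limsup_{\gamma\to\infty}\limsup_{\delta\to0}\sqrt{\delta J_\mu}\le\sqrt{J^*}+\sqrt\tau\exp(-T/2).
\]
Conversely, take $\theta$ in a maximizing mode $j$, the plan $(1-\mu)v^\theta$, and $k=\lceil T/\delta\rceil$. Lemma~\ref{lem:avg}a and Proposition~\ref{prop:lower} give $\Lim\delta\,\E|e_k|^2=J^*(1-\exp(-Td_j))$. Letting $T\to\infty$ proves (a).

In case (b), Lemma~\ref{lem:avg}b makes \eqref{eq:sde} linear, and $\E|Y_t|^2$ increases to the stated sum. The same use of \eqref{eq:forget} completes the proof.
\end{proof}

Without input margin, bound \eqref{eq:base2} can thus be improved in this limit by exactly the factor $\tau/J^*\in[3/2,3)$. A margin much larger than $\sqrt\delta$ restores an improvement of order $\gamma$.

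\begin{remark}
With the feedback disconnected, $\delta\,\E|e_k|^2$ increases to $\sum_j\tau_j/d_j$ for every plan. Take two modes with $(d_1,d_2)=(1,M)$ and $(\tau_1,\tau_2)=(1/M,1)$. This sum is then $2/M$, whereas $J^*>1/3$. A gain that contracts in every saturation pattern can therefore increase the worst-case mean-square error by an arbitrarily large factor.
\end{remark}

The next result describes the whole distribution of the error under the plans \eqref{eq:wave}.

\begin{theorem}\label{th:law}
Let Assumptions~\ref{ass:noise} and~\ref{ass:plant} hold, let $\theta$ be regular, and let $v=v^\theta$. Let $Z\sim\frac{\omega(\theta)}{d(\theta)}\chi^2_{a(\theta)/\omega(\theta)}$. For every bounded Lipschitz function $\zeta$,
\[
\Lim\ \limsup_{k\to\infty}\Big|\E\,\zeta\big(\sqrt\delta\,O^{-k}e_k\big)-\E\,\zeta\big(\sqrt Z\,\theta\big)\Big|=0 .
\]
\end{theorem}

\begin{proof}
Reset the error $\lceil T/\delta\rceil$ steps before $k$. By \eqref{eq:forget}, this changes the first expectation by $O(\exp(-T/2))$. Lemma~\ref{lem:avg}a allows arbitrary starting times, so the modified expectation converges to $\E\zeta(Y_T)$ as $\delta\to0$, uniformly in $k\ge\lceil T/\delta\rceil$. Apply Proposition~\ref{prop:lower} and \eqref{eq:cirlaw}, and let $T\to\infty$.
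\end{proof}

When the modes are equally damped and equally excited, the law of $Z$ does not depend on $\theta$. This determines both the size and the shape of the best convex set.

\begin{theorem}\label{th:pub}
Let Assumptions~\ref{ass:noise} and~\ref{ass:plant} hold, with $d_j=1$ and $\tau_j=2\sigma^2$ for all $j$. Let $r_\varepsilon$ be the $(1-\varepsilon)$-quantile of $\sigma^2\chi^2_{(n+2)/3}$, and let $0<r_1<r_\varepsilon<r_2$. For all sufficiently large $\gamma$, and then all sufficiently small $\delta$,
\begin{enumerate}
\item the ball $\mathscr E(I,r_2/\delta)$ is a PRS at every time and a PUB, of level $\varepsilon$, for every $v\in\mathcal V_0$;
\item every convex set that is a PUB of level $\varepsilon$ for every $v\in\mathcal V_0$ contains $\mathscr E(I,r_1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\omega=\sigma^2$, $d=1$ and $a=(n+2)\sigma^2/3$ for every $\theta$. By \eqref{eq:cirlaw}, $Z_t$ is stochastically dominated by $Z\sim\sigma^2\chi^2_{(n+2)/3}$ for every path $\theta_t$. Choose $r_\varepsilon<r'<r''<r'''<r_2$. Then
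\[
\Pr\{|Y_t|^2\ge r''\}\le\Pr\{Z>r'\}+\frac{\E(|Y_t|^2-Z_t)_+}{r''-r'} .
\]
Lemmas~\ref{lem:avg} and~\ref{lem:align}, Proposition~\ref{prop:upper} and \eqref{eq:forget} now give
\[
\limsup_{\gamma\to\infty}\limsup_{\delta\to0}\ \sup_{v,k}\Pr\{\delta|e_k|^2>r'''\}\le\Pr\{Z>r'\}+C\exp(-T).
\]
The right side is less than $\varepsilon$ for large $T$. The effect of a nonzero $e_0$ decays geometrically and is absorbed by the gap between $r'''$ and $r_2$. This proves (a).

For (b), choose $c\in(0,1)$ with $r_1<c^2r_\varepsilon$. Choose a finite set $\mathcal N$ of regular vectors such that every unit vector has inner product at least $c$ with one of them. For $\theta\in\mathcal N$, the function
\[
\zeta_\theta(y)=\min\{\xi^\top y:\ |\xi|=1,\ \xi^\top\theta\ge c\}
\]
is Lipschitz, and $\zeta_\theta(\sqrt Z\theta)=c\sqrt Z$ exceeds $\sqrt{r_1}$ with probability greater than $\varepsilon$. Apply Theorem~\ref{th:law} to a Lipschitz minorant of $\one\{\zeta_\theta>\sqrt{r_1}\}$. For large $\gamma$, small $\delta$ and all large $k$,
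\begin{equation}\label{eq:escape}
\Pr\{\zeta_\theta(\tilde e_k)>\sqrt{r_1}\}>\varepsilon\quad\text{under }v^\theta,\text{ for every }\theta\in\mathcal N .
\end{equation}
Suppose that a convex PUB $\mathcal R$, valid for all plans, misses a point of $\mathscr E(I,r_1/\delta)$. Then $\mathcal R\subseteq\{e:\xi^\top e\le\sqrt{r_1/\delta}\}$ for some unit vector $\xi$. Take $k$ so large that \eqref{eq:escape} and the PUB inequality hold for all the plans $v^\theta$, $\theta\in\mathcal N$. Pick $\theta\in\mathcal N$ with $(O^{-k}\xi)^\top\theta\ge c$. Then $\sqrt\delta\,\xi^\top e_k\ge\zeta_\theta(\tilde e_k)$, so $\Pr\{e_k\notin\mathcal R\}>\varepsilon$ under $v^\theta$. This is a contradiction.
\end{proof}

The fractional dimension has a simple interpretation. By \eqref{eq:cubic}, the dissipation at $r\theta+x$, for small $x\perp\theta$, has order $\gamma|x|^3/r$. The error is held in a channel whose width grows like $r^{1/3}$. The cross-section of this channel grows like $r^{(n-1)/3}$, which is the radial weight of a space of dimension $(n+2)/3$.

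\section{Numerical Example}
We evaluate the formulas above for $n=m=4$, $\alpha=(1,\sqrt2)$, $\Lambda=W=I$, $\varepsilon=0.2$ and
\[
B=\frac12\begin{bmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{bmatrix}.
\]
The values reported are closed-form limits and involve no simulation.

Since $B$ is orthogonal, the unsaturated loop has rate $\lambda_L=(1-\gamma\delta)^2\lambda<\lambda$, as required in \cite{karam1}. For $v=0$, the region of linearity contains $\mathscr E(I,(\gamma\delta)^{-2})$, which is far larger than the typical error for small $\delta$. Accordingly, Theorem~\ref{th:mean}b gives $\delta J_1\to4/(1+2\gamma)$, the value for the linear loop. When the plan may use the whole input range, we obtain the following values.

\begin{center}
\begin{tabular}{lcc}
\hline
& $\delta\sup_k\E|e_k|^2$ & $\delta\times$ squared PUB radius\\
\hline
Bound \eqref{eq:base} with Markov's inequality & $4$ & $20$\\
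Plant without feedback, as $\delta\to0$ & $4$ & $5.99$\\
Worst deterministic plan, iterated limit & $2$ & $2\ln5\approx3.22$\\
\hline
\end{tabular}
\end{center}

The feedback halves the worst-case mean square. Its effect on a single linear constraint is the opposite. Theorem~\ref{th:pub}b applies to half-spaces, so such a constraint must be tightened by about $1.79/\sqrt\delta$ to cover all plans. Without feedback, the Gaussian quantile gives about $0.84/\sqrt\delta$.

\section{Conclusion}
For the plants and gains of Assumption~\ref{ass:plant}, we found the worst-case error over all deterministic nominal inputs, in the limit $\delta\to0$ followed by $\gamma\to\infty$. The open-loop mean-square bound can then be improved by a factor of at least $3/2$ and less than $3$. A larger improvement requires a margin of order at least $\sqrt\delta$, or some other restriction on the plans.

We have not given rates of convergence, and the limits are not claimed to be uniform over noise laws. The lower bounds apply to any set certified for all admissible nominal inputs, whereas the upper bounds require plans that do not react to the realized noise. Replanning from measurements, gains that remain fixed as the damping vanishes, and the exact worst case at finite $\gamma$ remain open.

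\end{document}
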